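# Least-Violating LTL Control of Markov Decision Processes in Polynomial Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controlling a Markov decision process (MDP) under a linear temporal logic (LTL) task is 2EXPTIME-complete. Existing methods for soft tasks, which charge the agent for every proposition that has to be revised, rely on the same doubly exponential automata. We show that soft tasks do not need them. In a communicating MDP, the least long-run violation can be approximated within $\varepsilon$, and a near-optimal policy executed, in space polynomial in the MDP, the formula, $1/\varepsilon$, and a diameter-like parameter $H$ of the MDP. The approximation problem is PSPACE-complete. The reason is that a near-optimal policy can follow a sequence of waypoints in a nondeterministic automaton, fixed before any noise is observed. For an automaton with $n$ states and a fixed MDP, this policy uses $O(\varepsilon^{-2}\log n)$ bits of memory, and it can be learned from polynomially many samples. When violation is measured in hindsight, the memory bound is tight, and the problem is NEXP-hard if $H$ is unrestricted.

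## I. INTRODUCTION

Linear temporal logic is a standard language for robotic missions, and MDPs are a standard model of uncertain motion and uncertain surroundings [3]. Combining the two is expensive. A deterministic robot can plan with a nondeterministic Büchi automaton of exponential size. A stochastic robot cannot, because the correct automaton transition may depend on noise that has not yet occurred. Synthesis and reinforcement learning (RL) methods therefore use deterministic or limit-deterministic automata, which are doubly exponential in the worst case [5]. The cost is inherent: deciding whether a task is feasible is 2EXPTIME-complete [4].

Cai, Xiao, Li and Kan [1] study tasks that may be infeasible. In their *relaxed product MDP*, the agent may give the automaton a letter other than the one it observed, and pays the Hamming distance between the two. They seek a policy that is accepted and pays as little as possible. Their construction is built on a limit-deterministic automaton and inherits its size. This paper shows that the freedom to revise letters removes the need for such an automaton.

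**Related Works:** Minimum-violation planning for deterministic systems is studied in [6], [7]. For MDPs, [1] uses discounted violation, and its companion [2] uses violation per step, which is our main criterion. The cost of repairing worst-case inputs into a regular language is studied in [8]–[11]. For random inputs, Michaliszyn and Otop [12] approximate the expected value of a general nondeterministic limit-average automaton over a Markov chain. Their setting has no control, and their running time is exponential in the automaton, hence doubly exponential in an LTL formula. Fischer, Magniez and de Rougemont [13] show that tolerating edits, including block moves, lowers the complexity of automata equivalence. To our knowledge, no bound below doubly exponential time was known for approximately least-violating control under full LTL.

Our analysis adapts the method of bounded differences [15] to controlled processes. The underlying principle, that a few bits of foresight are worth little over a long horizon, is familiar from the blowing-up lemma [16] and from advice complexity [17].

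**Contributions:** (i) We prove that soft LTL control reduces, up to $\varepsilon$, to a *deterministic* minimum mean cycle problem. Each edge weight is the value of a control problem whose horizon is logarithmic in the size of a nondeterministic automaton (Theorem 1). This holds whether revisions are made online, as in [1], or in hindsight. (ii) The approximation problem is PSPACE-complete when $H$ and $1/\varepsilon$ are given in unary (Theorem 2), whereas feasibility is 2EXPTIME-complete already for $H=2$. (iii) With unknown transition probabilities, polynomially many samples suffice (Theorem 3). (iv) For revision in hindsight, the memory bound is optimal (Theorem 4), and $H$ cannot be dropped from the space bound unless PSPACE = NEXP (Theorem 5).

## II. PRELIMINARIES

### A. Probabilistic Labeled MDP

**Definition 1.** A labeled MDP is a tuple $\mathcal M=(S,A,p,s_0,\Pi,L)$. Here $S$ and $A$ are finite sets of states and actions, $p(s,a,s')$ is the transition probability, $s_0$ is the initial state, and $L:S\to\Sigma=2^\Pi$ is the labeling. We write $m=|\Pi|\ge1$.

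The probabilistic labeled MDPs of [1] take this form when pairs (location, observed label) are used as states. Policies may be randomized and history-dependent. A policy uses $b$ *bits of memory* if it is computed by a possibly randomized machine with at most $2^b$ internal states that reads one MDP state per step. The *trace* of a run is $w=L(s_0)L(s_1)\cdots$.

Under every policy, a run almost surely ends up using only the states and actions of one maximal end component (MEC) [3]. The graph of a MEC is strongly connected, so it has a period and splits into cyclic classes, which we call *classes*. A policy started in a MEC is *internal* if it uses only actions of that MEC. The MDP is *communicating* if its whole graph is strongly connected. In that case every policy is internal.

The next parameter bounds the time an agent needs to meet a second agent whose future position it has been told.

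**Definition 2.** For states $s,u$ of a MEC, let $r_h(s,u)$ be the largest probability, over internal policies, of being at $u$ exactly $h$ steps after starting from $s$. A positive integer $H$ is a *rendezvous bound* if it has a divisor $h$, divisible by the period of every MEC, such that

$$\mathbb E^{\pi'}_{s'}\big[r_h(s,s_h)\big]\ \ge\ h/H$$

for all $s,s'$ in a common class and all internal policies $\pi'$.

Every finite MDP has a rendezvous bound, since $r_h$ is positive on each class for suitable large $h$. The bound is small in two common situations.

- Suppose the robot can stay in place, as in the grid worlds of [1], and can travel between any two states of a MEC in at most $\Delta$ expected steps, with $\Delta$ a positive integer. Markov's inequality gives $r_{2\Delta}\ge1/2$, so $H=4\Delta$ works.
- For an ergodic Markov chain with mixing time $t$, any two time-$t$ distributions overlap by at least $1/2$. By Cauchy–Schwarz, $H=4|S|t$ works.

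Random labels multiply such bounds by at most the number of labels that a location can show.

### B. LTL and Büchi Automata

We use LTL with the usual operators $\bigcirc,\mathcal U,\Diamond,\Box$ [3]. A formula $\phi$ has an equivalent nondeterministic Büchi automaton $\mathcal A$ with $n=2^{O(|\phi|)}$ states. Its states are strings of $O(|\phi|)$ bits, and its transitions, initial states and accepting states can be recognized in polynomial time [18]. We assume that $\phi$ is satisfiable. The results of Section IV apply to any Büchi automaton with nonempty language.

## III. PROBLEM STATEMENT AND CHALLENGE

As in [1], let $\rho(l,l')$ be the number of propositions on which two letters differ. We extend $\rho$ additively to words of equal length, and for infinite words we put

$$\bar\rho(w,v)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\rho(w_t,v_t).$$

From now on, a policy that has seen $s_0,\dots,s_t$ chooses both an action $a_t$ and an output letter $v_t\in\Sigma$.

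**Definition 3.** Violation is measured in one of two modes.

- *Causal mode.* The output must satisfy $\phi$ almost surely, and $J(\pi)=\mathbb E^\pi[\bar\rho(w,v)]$.
- *Hindsight mode.* The output is ignored, and $J(\pi)=\mathbb E^\pi[\inf_{v\models\phi}\bar\rho(w,v)]$.

In either mode, $J^*=\inf_\pi J(\pi)$.

The hindsight integrand has analytic strict sublevel sets, so its expectation is defined. Neither mode depends on a choice of automaton.

Every almost surely accepting policy of a relaxed product is a causal policy. Thus no relaxed product with step cost $\rho$ achieves less than the causal $J^*$, and a product with a deterministic automaton has exactly this value. We omit the additional label-probability factor in the step cost of [1], since label probabilities already enter the expectation.

**Example 1.** Let $b$ always hold, let $a$ and $c$ both equal a fresh fair coin, and let $\phi=\Box(b\to\bigcirc(a\wedge c))$. In hindsight, $b$ is deleted just before each unfavorable coin, so $J^*=1/2$. A causal policy either deletes $b$ or pays $2$ with probability $1/2$, so $J^*=1$.

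**Problem 1.** Given $\mathcal M$, $\phi$, a rendezvous bound $H$ and $\varepsilon\in(0,1]$, approximate $J^*$ within $\varepsilon$ and find a policy with $J(\pi)\le J^*+O(\varepsilon)$.

A small rendezvous bound does not help when the task is a hard constraint.

**Proposition 1.** *Deciding whether some policy satisfies $\phi$ with positive probability is 2EXPTIME-complete, even for communicating MDPs with $H=2$.*

*Proof.* The general problem is 2EXPTIME-complete [4]. For each state $u$, add a state $\tilde u$ that carries a new proposition $z$ and has an action leading to $u$. Give every state, old or new, an action leading to each $\tilde u$. Every state can now be reached from every state in exactly two steps. The task $\phi\wedge\Box\neg z$ is feasible in the new MDP exactly when $\phi$ is feasible in the old one. ∎

## IV. AUTOMATON ANALYSIS

Section IV-A shows that a policy rarely does much better than the optimal expected cost on a block of steps. Section IV-B applies this to all pairs of automaton states at once. Section IV-C gives extensions.

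### A. Block Costs

**Definition 4.** A *block cost* of length $T$ is a function $f:\Sigma^T\times\Sigma^T\to\mathbb R\cup\{\infty\}$ with the following property. For each $v$, either $f(\cdot,v)\equiv\infty$, or $f(\cdot,v)$ is finite and

$$|f(w,v)-f(w',v)|\le\rho(w,w')\quad\text{for all }w,w'.$$

It is *proper* if it is not identically $\infty$.

No regularity in $v$ is required. For $s$ in a MEC, let $\operatorname{val}_s(f)$ be the least expectation of $f(\text{trace},\text{output})$ over internal policies run for $T$ steps from $s$. This value is finite exactly when $f$ is proper.

For prefixes $x,y$ of equal length, write $f_{x,y}(w,v)=f(xw,yv)$. This is again a block cost, and whether it is proper depends only on $y$. Backward induction gives

$$\operatorname{val}_s(f)=\min_{a\text{ internal},\ l\in\Sigma}\ \sum_{s'}p(s,a,s')\operatorname{val}_{s'}(f_{L(s),l}), \tag{1}$$

where the sum is over successors of positive probability. The minimizers form an optimal deterministic policy. It depends only on the current state and on the labels and outputs of the block so far.

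**Lemma 1.** *If $f$ is proper and $s,s'$ lie in one class, then $|\operatorname{val}_s(f)-\operatorname{val}_{s'}(f)|\le mH$.*

*Proof.* We use induction on $T$. Suppose first that $T\le h$, and let $(w^*,v^*)$ minimize $f$. A policy that outputs $v^*$ pays at most $f(w^*,v^*)+mh$, and no policy pays less than $f(w^*,v^*)$. The claim follows.

Now let $T>h$, and let $\pi'$ be optimal from $s'$. An agent at $s$ privately simulates $h$ steps of $\pi'$, obtaining labels $x'$, outputs $y'$ and a final state $u'$. Since $\pi'$ has finite cost, $f_{x',y'}$ is almost surely proper. During its first $h$ real steps, the agent outputs $y'$ and maximizes the probability of ending at $u'$. Let $x$ be its real labels and $u$ its real final state.

By Definition 2, $u=u'$ with probability at least $h/H$. In all cases $u$ and $u'$ lie in the same class. The Lipschitz property and the induction hypothesis give

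$$\begin{aligned}
\operatorname{val}_s(f)&\le\mathbb E\operatorname{val}_u(f_{x,y'})\le mh+\mathbb E\operatorname{val}_u(f_{x',y'})\\
&\le mh+(1-h/H)\,mH+\mathbb E\operatorname{val}_{u'}(f_{x',y'})=mH+\operatorname{val}_{s'}(f).
\end{aligned}$$

Exchanging $s$ and $s'$ completes the proof. ∎

**Lemma 2.** *Let $f_1,\dots,f_N$ be proper block costs of length $T$. Every internal policy from $s$ satisfies*

$$\mathbb E\max_i\big(\operatorname{val}_s(f_i)-f_i(w,v)\big)^+\le mH\sqrt{\tfrac12T\ln(N+1)}.$$

*Proof.* Fix $f=f_i$ and put $U_t=\operatorname{val}_{s_t}(f_{w_{<t},v_{<t}})$. Then $U_0=\operatorname{val}_s(f)$ and $U_T=f(w,v)$.

Condition on the history up to and including the choice of $(a_t,v_t)$. Either $U_{t+1}=\infty$ for all successors, or it is finite for all of them. In the second case, its conditional mean is at least $U_t$ by (1). The successors lie in one class, so by Lemma 1 its values lie in an interval of length $mH$. With the convention $e^{-\infty}=0$, Hoeffding's lemma gives in both cases

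$$\mathbb E[e^{-\alpha U_{t+1}}\mid\text{history}]\le e^{-\alpha U_t+\alpha^2m^2H^2/8}\qquad(\alpha>0).$$

Hence $\mathbb E\,e^{\alpha(\operatorname{val}_s(f)-f(w,v))}\le e^{\alpha^2m^2H^2T/8}$.

Let $Z$ be the maximum in the statement. Summing over $i$ and adding $1$ for the positive part gives $\mathbb Ee^{\alpha Z}\le(N+1)e^{\alpha^2m^2H^2T/8}$. By Jensen's inequality,

$$\mathbb EZ\le\frac{\ln(N+1)}\alpha+\frac{\alpha m^2H^2T}8 .$$

Minimizing over $\alpha$ proves the claim. ∎

### B. Waypoint Graph

Let $B$ be a multiple of $H$ such that

$$B\ \ge\ 4m^2H^2\varepsilon^{-2}\ln(3n), \tag{2}$$

chosen within a constant factor of the right-hand side. Then

$$mH\le mH\sqrt{B\ln(3n)}\le\varepsilon B/2. \tag{3}$$

Time is divided into consecutive blocks of $B$ steps.

**Definition 5.** Let $\mathcal M$ be communicating. The vertices of the *waypoint graph* are the states of $\mathcal A$. For $e=(q,q')$, let $D_e\subseteq\Sigma^B$ be the set of words that label a path from $q$ to $q'$.

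- The pair $e$ is an *edge* if $D_e\ne\emptyset$. It is *accepting* if some path of length $B$ from $q$ to $q'$ visits an accepting state.
- In causal mode, $f_e(w,v)=\rho(w,v)$ if $v\in D_e$, and $f_e(w,v)=\infty$ otherwise. In hindsight mode, $f_e(w,v)=\min_{v'\in D_e}\rho(w,v')$.
- The *weight* of $e$ is $W(e)=\operatorname{val}_{s_0}(f_e)\in[0,mB]$.
- A strongly connected component is *good* if it is reachable from an initial state and contains an accepting edge.

Finally, let

$$\lambda=\min_\Gamma\ \frac1{B|\Gamma|}\sum_{e\in\Gamma}W(e),$$

where $\Gamma$ ranges over the simple cycles of good components.

In both modes $f_e$ is a proper block cost. A good component exists because $\phi$ is satisfiable.

**Algorithm 1: Waypoint policy**

1. Choose a cycle $\Gamma$ attaining $\lambda$, a vertex $q$ on it, and a shortest path from an initial state to $q$.
2. Choose a *detour*: a closed walk at $q$ of at most $2n$ edges that contains an accepting edge.
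3. Assign one edge to each block. First follow the path to $q$. Then alternate forever between $R=\lceil4mn/\varepsilon\rceil$ rounds of $\Gamma$ and one detour.
4. During the rounds of $\Gamma$, in a block with edge $e$, run the optimal policy (1) for $f_e$.
5. In the other blocks, take arbitrary internal actions and output a fixed word of $D_e$. If $e$ is accepting, choose a word that labels a path through an accepting state.

The sequence of edges in step 3 does not depend on anything the agent observes. The main theorem says that this costs almost nothing.

**Theorem 1.** *Let $\mathcal M$ be communicating. In either mode, $|J^*-\lambda|\le\varepsilon$. The waypoint policy has violation at most $\lambda+\varepsilon$ almost surely and uses $O(mB)$ bits of memory. In causal mode, its output satisfies $\phi$ on every run.*

*Proof.* Since the period divides $B$, every block starts in the class of $s_0$. We use the following consequence of Azuma's inequality and the Borel–Cantelli lemma. For a bounded adapted sequence, the average of the differences between its terms and their conditional means tends to zero almost surely.

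*Lower bound.* Fix any policy, and let $w^k,v^k$ be its labels and outputs in block $k$. Put

$$Z_k=\max_e\big(W(e)-f_e(w^k,v^k)\big)^+\in[0,mB].$$

There are at most $n^2$ edges. Lemma 1 lets us replace $s_0$ by the first state of the block at a cost of $mH$. Lemma 2 and (3) then give

$$\mathbb E[Z_k\mid\text{past}]\le mH+mH\sqrt{B\ln(3n)}\le\varepsilon B.$$

So, almost surely,

$$\limsup_{K\to\infty}\frac1{KB}\sum_{k<K}Z_k\le\varepsilon. \tag{4}$$

Fix a run on which (4) holds. In causal mode let $\tilde v$ be its output, which almost surely satisfies $\phi$. In hindsight mode let $\tilde v$ be any model of $\phi$.

Take an accepting run of $\mathcal A$ on $\tilde v$. Its states at multiples of $B$ form a path $e_0e_1\cdots$ in the waypoint graph. This path has infinitely many accepting edges, so it eventually stays in a good component. The path may depend on the entire future. This is harmless, because $Z_k$ is a maximum over all edges. Since $\tilde v^k\in D_{e_k}$,

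$$\rho(w^k,\tilde v^k)\ \ge\ f_{e_k}(w^k,v^k)\ \ge\ W(e_k)-Z_k.$$

A finite walk in a component decomposes into simple cycles and fewer than $n$ further edges. Hence $\liminf_K(KB)^{-1}\sum_{k<K}W(e_k)\ge\lambda$. Together with (4), this gives $\bar\rho(w,\tilde v)\ge\lambda-\varepsilon$. Thus $J^*\ge\lambda-\varepsilon$.

*Upper bound.* Consider the waypoint policy. In each block with edge $e$ we obtain a word of $D_e$. In hindsight mode, during the rounds of $\Gamma$, we take the word nearest to the trace. In all other cases we take the output. The concatenation of these words has a run of $\mathcal A$ that visits an accepting state in every detour, so it satisfies $\phi$.

By Lemma 1 and (3), a block of $\Gamma$ with edge $e$ has conditional expected cost at most $W(e)+\varepsilon B/2$. Each detour costs at most $2nmB$ and follows at least $R$ blocks of $\Gamma$. The cost per step is therefore almost surely at most

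$$\lambda+\varepsilon/2+2nm/R\le\lambda+\varepsilon.$$

The policy stores its position in the eventually periodic edge sequence, which takes $O(\log(3nm/\varepsilon))$ bits. It also stores the labels and outputs of the current block. The total is $O(mB)$ bits. ∎

### C. Extensions

In hindsight mode, the MDP need not be communicating. For each class $C$, define $\lambda_C$ as in Definition 5, with a fixed state of $C$ in place of $s_0$. Consider the problem in which the agent must almost surely stop, at a time divisible by $H$ and in some class $C$, and then pays $\lambda_C$. Let $\lambda$ be its least expected payment. This is a weighted reachability problem on $\mathcal M$ with a clock modulo $H$. It is solved by linear programming and has an optimal policy that is memoryless on the clocked MDP [3].

**Corollary 1.** *In hindsight mode, every finite MDP satisfies $|J^*-\lambda|\le\varepsilon$.*

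*Proof.* For the upper bound, follow an optimal stopping policy. After stopping in $C$, act internally until the next multiple $kB$ of $B$, and join the waypoint policy for $C$ at block $k$. Revising the first $k$ blocks has finite cost, so the violation is almost surely at most $\lambda_C+\varepsilon$.

For the lower bound, fix a policy $\pi$. Almost surely, its run is eventually internal, and $s_{kB}$ lies in a single class $C_\infty$ for all large $k$. Fix $k_0$. When $s_{k_0B}$ lies in a MEC, modify $\pi$ so that it switches to a fixed internal policy just before its first subsequent non-internal action. The lower bound in Theorem 1 applies to the modified policy from block $k_0$ onward. The modification does not affect the runs of $\pi$ that are internal from that block onward.

Taking the union over $k_0$, the violation under $\pi$ is almost surely at least $\lambda_{C_\infty}-\varepsilon$. Now stop $\pi$ at the first block boundary after $k_0B$ at which the state lies in a MEC. As $k_0\to\infty$, the expected payment tends to $\mathbb E\lambda_{C_\infty}$. Hence $\mathbb E\lambda_{C_\infty}\ge\lambda$. ∎

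**Remark 1 (Accepting rewards).** Violation per step does not encourage frequent visits in a task such as $\Box\Diamond a$. The accepting rewards of [1] do. To include them, give the transitions of $\mathcal A$ bounded real weights, and let $f_e$ minimize distance plus path weight, with the word fixed to the output in causal mode. This is still a block cost. The proof of $|J^*-\lambda|\le\varepsilon$ applies with the same $B$, after enlarging $R$ to cover the weights of the detour.

**Remark 2 (Discounting).** Consider the cost $(1-\gamma)\sum_t\gamma^t\rho(w_t,v_t)$ in a communicating MDP, with $1-1/B\le\gamma<1$. Discounting inside $f_e$ preserves Definition 4. In the proof of Theorem 1, block $k$ then contributes an expected error of at most $(1-\gamma)\gamma^{kB}\varepsilon B$. These errors sum to at most $2\varepsilon$, since $\sum_{t<B}\gamma^t\ge B/2$. The optimal discounted cost is therefore within $2\varepsilon$ of the infimum of $(1-\gamma)\sum_k\gamma^{kB}W(e_k)$, taken over paths that start at an initial state and have infinitely many accepting edges.

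## V. LEARNING-BASED CONTROL SYNTHESIS

### A. Complexity Analysis

**Theorem 2.** *Let $\mathcal M$ have rational transition probabilities, and in causal mode let it be communicating. In space polynomial in $|\mathcal M|$, $|\phi|$, $H$ and $1/\varepsilon$, one can compute $J^*$ within $\varepsilon$ and execute a policy with $J(\pi)\le J^*+2\varepsilon$. In both modes, approximating $J^*$ is PSPACE-hard already for a one-state MDP and $\varepsilon=1/3$.*

*Proof.* Since $\ln n=O(|\phi|)$, the length $B$ is polynomial. We can test whether $v\in D_e$, whether $e$ is an edge, and whether it is accepting by enumerating labeled paths of length $B$. So $f_e$ can be evaluated in polynomial space.

The recursion (1) has depth $B$ and can be evaluated depth first. If $d$ is a common denominator of the transition probabilities, all its finite values are multiples of $d^{-B}$ in $[0,mB]$. Hence $d^BW(e)$ is an integer of polynomial bit length that is computable in polynomial space.

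Consider the question whether two given vertices are joined by a walk of a given length at most $2n$ and a given total weight. It can be answered by guessing the walk one vertex at a time, so it is in PSPACE by Savitch's theorem. Such questions identify the good components. Enumerating vertices, lengths and weights then determines $\lambda$.

The same questions produce, one vertex at a time, the lexicographically first among the shortest optimal cycles, and likewise the initial path and the detour. Algorithm 1 can therefore recompute its current edge and action from its memory, without storing the graph. For Corollary 1, we compute the at most $|S|$ numbers $\lambda_C$, solve a linear program of polynomial size, and keep one position counter per class.

For hardness, let $\psi$ be an LTL formula over $k$ propositions. Add new propositions $b_0,\dots,b_k$, put $\phi=\psi\vee\Box(b_0\wedge\dots\wedge b_k)$, and label the single state by $\emptyset$. If $\psi$ is satisfiable, then $J^*\le k$. Otherwise $J^*=k+1$. Satisfiability is PSPACE-hard [19]. ∎

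Since PSPACE $\subsetneq$ 2EXPTIME, the gap between Theorem 2 and Proposition 1 is unconditional.

If $\mathcal A$ is given explicitly, we can instead tabulate (1) and run a minimum mean cycle algorithm. This takes time $\operatorname{poly}(|\mathcal M|)\cdot(3n)^{O(m^3H^2/\varepsilon^2)}$, which is polynomial for fixed $m$, $H$ and $\varepsilon$.

### B. Learning with Unknown Probabilities

Suppose the learner knows $S$, $A$, $L$, $s_0$ and $H$, and can sample from $p(s,a,\cdot)$ for any state–action pair.

**Theorem 3.** *Let $\mathcal M$ be communicating and let $\delta\in(0,1)$. In either mode, a learner using polynomial space and*

$$O\Big(|S||A|\,m^2B^2\varepsilon^{-2}\big(|S|+\log(|S||A|/\delta)\big)\Big)$$

*samples finds, with probability at least $1-\delta$, a policy with $J(\pi)\le J^*+6\varepsilon$. In causal mode, the output of this policy satisfies $\phi$ on every run, whatever samples were drawn.*

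*Proof.* Sample all pairs equally often, and let $\hat p$ be the empirical transition function. Apply Hoeffding's inequality to each subset of $S$ and each pair. With probability at least $1-\delta$, every $\hat p(s,a,\cdot)$ is within total variation $\eta=\varepsilon/(mB)$ of $p(s,a,\cdot)$.

Run Algorithm 1 with $\hat p$ in (1), allowing all actions. Properness does not depend on probabilities. So, for any transition function, the minimizers in (1) keep the block cost finite along every state sequence. This proves the last claim. It also shows that the true and empirical values are minima over one common set of block policies, whose costs lie in $[0,mB]$.

For each such policy and each starting state, the true and empirical laws of a block are within total variation $B\eta$. Their expected costs therefore differ by at most $mB^2\eta=\varepsilon B$. It follows that the chosen cycle has true mean weight at most $(\lambda+2\varepsilon)B$, and that each chosen block policy is within $2\varepsilon B$ of optimal. The upper bound argument of Theorem 1 gives violation at most $\lambda+5\varepsilon\le J^*+6\varepsilon$. ∎

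By comparison, the satisfaction probability of a general LTL task admits no sample bound independent of the transition probabilities [14].

## VI. CASE STUDIES

Two four-state MDPs show the limits of these results. Both cases use hindsight mode. In both, a state is a pair of bits $(a,r)$, which are also its labels. The agent chooses the next value of $a$, and the environment chooses $r$.

**Case 1: A fast environment.** Let $r$ be a fresh fair coin at every step, so that $m=H=2$. Theorem 1 gives $\varepsilon$-optimal policies with $O(\varepsilon^{-2}\log n)$ bits of memory. This is optimal in both parameters.

**Theorem 4.** *There is a constant $c>0$ with the following property. Whenever $n^{-c}\le\varepsilon\le c$, there is a Büchi automaton with at most $n$ states for which every policy on this MDP with $J(\pi)\le J^*+\varepsilon$ uses at least $c\,\varepsilon^{-2}\log n$ bits of memory.*

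*Proof.* See Appendix A. ∎

**Case 2: A slow environment.** Let $r$ flip independently at each step with a probability $\theta$ given in binary. The rendezvous bound may now be exponential in the input size. We add two propositions that are false in every state.

**Theorem 5.** *Given $\theta$ and a satisfiable LTL formula over these four propositions, it is NEXP-hard to distinguish $J^*\le1/128$ from $J^*\ge1/32$. This holds even if the only temporal operators are $\Box$ and $\bigcirc$.*

*Proof.* See Appendix B. ∎

## VII. CONCLUSIONS

Once a small additional rate of revisions is allowed, stochastic LTL control with a polynomial rendezvous bound has the complexity of LTL satisfiability. The choice of automaton states at the ends of a block carries only $O(\log n)$ bits, so fixing that choice in advance loses little. The guarantee concerns violation per step, and it does not imply that the unrevised trace satisfies a feasible task.

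The running time is exponential in $H$ and $1/\varepsilon$, so practical use would require approximate solutions of the block problems. Causal revision in non-communicating MDPs, and the exact complexity for unrestricted $H$, remain open.

## APPENDIX A: PROOF OF THEOREM 4

Write bits as $\pm1$. For a small absolute constant $c_1$, put

$$k=\lfloor\tfrac13\log_2n\rfloor,\qquad \ell=\lfloor c_1\varepsilon^{-2}\rfloor,\qquad T=k\ell,\qquad u=\sqrt{kT}=k\sqrt\ell .$$

Once $c_1$ is fixed, taking $c$ small makes $k$ and $\ell$ as large, and $(\log T)/k$ as small, as we need. For $i\in\{\pm1\}^k$, let $i^{(\ell)}$ repeat each coordinate $\ell$ times. Let $\odot$ denote the coordinatewise product.

**Masks.** We choose vectors $\sigma_j\in\{\pm1\}^T$ for $j\in\{\pm1\}^k$. Call $j$ *exceptional* for $\mu\in[-1,1]^T$ if

$$\max_i\langle\mu,\sigma_j\odot i^{(\ell)}\rangle>u/4+1.$$

We claim that the masks can be chosen so that each $\mu$ with $\|\mu\|_2^2\le T/100$ has at most $T^2$ exceptional indices.

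Round $\mu$ toward zero to multiples of $1/T$. This does not increase the norm, and it changes each inner product by at most $1$. For a fixed rounded vector and independent uniform masks, Hoeffding's inequality shows that a given $j$ exceeds the threshold $u/4$ with probability at most $2^ke^{-100k/32}\le4^{-k}$. The probability that some $T^2$ indices all exceed it is at most $(2^k4^{-k})^{T^2}$. There are at most $(2T+1)^T<2^{kT^2}$ rounded vectors, so a union bound proves the claim.

**The automaton.** By the Gilbert–Varshamov bound, there are $4^k$ words $E(i,j)$ of a common length $O(T)$ at pairwise distance at least $34T$. The automaton works in rounds. In each round it guesses $(i,j)$ and requires, in this order, that

1. $r$ spells $\sigma_j\odot i^{(\ell)}$ for $T$ steps;
2. $r$ spells $j^{(16\ell)}$ for $16T$ steps;
3. $a$ spells $E(i,j)$.

All other bits are unconstrained, and all states are accepting. There are $O(4^kT)\le n$ states.

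Consider any round after the first, and let $x,y$ be the coins in parts 1 and 2. Define

$$\operatorname{score}(i,j)=\langle x,\sigma_j\odot i^{(\ell)}\rangle+\langle y,j^{(16\ell)}\rangle .$$

Let $E(i,j)$ be a codeword nearest to what the agent writes in part 3. Every other codeword is at distance at least $17T$ from what it writes. So the least cost of revising the round is at least $(17T-\operatorname{score}(i,j))/2$, with equality if the agent writes $E(i,j)$ exactly.

**Unlimited memory.** Let $G=\max_j\langle y,j^{(16\ell)}\rangle$. This is a sum of $k$ independent absolute values of sums of $16\ell$ fair signs. A sum of $t$ fair signs has expected absolute value at least $\sqrt t/2$. Hence $\mathbb EG\ge2u$, and also $\operatorname{Var}G\le16T$.

The agent can choose $j$ attaining $G$, which is independent of $x$, and then the best $i$. Its expected score is at least $\mathbb EG+u/2$. Its rounds are independent, so its long-run average score equals this expectation almost surely.

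**Limited memory.** Suppose a policy uses $b$ bits, with $b+2\le T/3200$. Let $Z$ consist of its memory and the MDP state at the end of part 1, and put $\mu=\mathbb E[x\mid Z]$. The coordinates of $x$ are independent, so Pinsker's inequality gives

$$\mathbb E\|\mu\|_2^2\le2\sum_tI(x_t;Z)\le2I(x;Z)\le2(b+2).$$

Thus the event $\mathcal E=\{\|\mu\|_2^2>T/100\}$ has probability at most $1/16$.

Given $Z$, the vector $x$ is independent of $y$ and of the decoded pair $(i,j)$. So the score has the same expectation as

$$X=\langle\mu,\sigma_j\odot i^{(\ell)}\rangle+\langle y,j^{(16\ell)}\rangle .$$

Define

$$\xi=\mathbb E\Big[\big(\max_{i',j'}\langle x,\sigma_{j'}\odot i'^{(\ell)}\rangle-2u\big)^+\ \Big|\ Z\Big].$$

The first term of $X$ is always at most $2u+\xi$, and

$$\mathbb E\xi\le4^k\int_{2u}^\infty e^{-t^2/(2T)}\,dt\le\sqrt T.$$

Outside $\mathcal E$, let $Y$ be the largest value of $|\langle y,j'^{(16\ell)}\rangle|$ over the exceptional indices $j'$. Put $Y=0$ on $\mathcal E$ or if there are none. Since $y$ is independent of $Z$, we have $\mathbb EY\le\sqrt{32T\ln(2T^2)}$.

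There are three cases: $\mathcal E$ holds; $\mathcal E$ fails and $j$ is exceptional; or $\mathcal E$ fails and $j$ is not exceptional. In each of them,

$$X-G\le u/4+1+2u\mathbf 1_{\mathcal E}+\xi+Y+(2u-G)^+.$$

The last term has expectation at most $\sqrt{\operatorname{Var}G}\le4\sqrt T$. Since $(\log T)/k$ is small,

$$\mathbb EX\le\mathbb EG+3u/8+O(\sqrt{T\log T})\le\mathbb EG+7u/16.$$

Compared with unlimited memory, the policy therefore pays at least $u/32$ more in expectation in each round of length $O(T)$. The reverse Fatou lemma gives

$$J(\pi)-J^*=\Omega(u/T)=\Omega(\ell^{-1/2}),$$

which exceeds $\varepsilon$ when $c_1$ is small. An $\varepsilon$-optimal policy thus needs $b>T/3200-2=\Omega(\varepsilon^{-2}\log n)$. ∎

## APPENDIX B: PROOF OF THEOREM 5

The agent will write an encoded proof on $a$, and the slow bit $r$ will supply the coins of a verifier.

**The verifier.** We use two published results.

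- *Babai, Fortnow and Lund [20].* Every NEXP language has a randomized polynomial-time verifier with access to an oracle $O:\{0,1\}^k\to\{0,1\}$, where $k$ is polynomial. On a yes-instance, some oracle is accepted with probability $1$. On a no-instance, every oracle is accepted with probability at most $1/2$.
- *Trevisan [21].* For every output length $d$ and every $K$ exceeding a fixed polynomial in $d$, there is a polynomial-time map $\operatorname{Ext}:\{0,1\}^K\times\{0,1\}^{O(\log K)}\to\{0,1\}^d$ with the following property. If its first argument is uniform on a set of size at least $2^{\sqrt K}$ and the seed is independent and uniform, then its output is within total variation $1/4$ of uniform.

We combine them by Zuckerman's amplification argument [22]. Let $K$ be a sufficiently large power of four of polynomial size. On coins $y\in\{0,1\}^K$, run the verifier on $\operatorname{Ext}(y,\cdot)$ for every seed, and accept if all runs accept. On a no-instance, each oracle is accepted for fewer than $2^{\sqrt K}$ strings $y$. Otherwise those strings would give an extractor output supported on a set of density at most $1/2$.

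We also accept whenever $y=0^K$, which will make the formula satisfiable. On a no-instance, each oracle is then accepted for at most $2^{\sqrt K}$ strings.

**Encoding the oracle.** Let $\mathbb F$ be a field whose size $\kappa$ is a power of two with $2k\le\kappa<4k$. By padding oracle addresses, assume $\kappa^k\ge K$. Call a table $X:\mathbb F^k\to\mathbb F$ *$z$-consistent* if, for every $i\le k$ and $u\in\mathbb F^{i-1}$, the map

$$t\mapsto X(u,t,z_{i+1},\dots,z_k)$$

is affine. This notion has three properties.

1. The multilinear extension of an oracle is $z$-consistent for every $z$.

2. If $X,X'$ are $z$-consistent and $X(z)\ne X'(z)$, they differ in at least half of their entries. To see this, let $N_i$ count the $u\in\mathbb F^i$ for which they differ at $(u,z_{i+1},\dots,z_k)$. Then $N_0=1$, and $N_i\ge(\kappa-1)N_{i-1}$ because a nonzero affine map has at most one root. So $N_k\ge(\kappa-1)^k\ge\kappa^k/2$.

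3. For a given $z$, consistency can be checked with polynomial memory in one lexicographic pass over the table. For each $i$, store the first two values of the current line and compare the remaining values with them. This is in the spirit of streaming evaluation of low-degree extensions [23].

Encode each entry by the Hadamard code, which has length $\kappa$ and relative distance $1/2$. A table becomes a word of $N=\kappa^{k+1}$ bits. Tables as in property 2 then have encodings at distance at least $N/4$.

**The formula.** A *valid round* is a sequence of $2N$ literals of the following form.

- The first $N$ literals, on $a$, spell the encoding of a table $X$.
- The last $N$ literals, on $r$, spell some $y\in\{0,1\}^K$ with each bit repeated $N/K$ times.
- The verifier with coins $y$ accepts when its queries $z$ are answered by $X(z)$. For each queried $z$, the table is $z$-consistent and $X(z)\in\{0,1\}$.

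A nondeterministic machine with polynomially many bits of state generates exactly the infinite sequences of valid rounds, one literal per move. At the start of a round it guesses $y$ and an accepting list of queries and answers. It then checks the answers, and checks consistency by property 3, as it generates the table.

A circuit of polynomial size recognizes the moves of this machine. A *record* of a move lists the old state, the literal, the new state and all gate values of this circuit. Let $g$ be the length of a record.

Divide time into frames of length $F=256(g+1)$, and call the two extra propositions $\#$ and $b$. The formula $\phi$ states that:

- $\#$ holds exactly at the first position of each frame;
- $b$ spells a correct record at the first $g$ positions of a frame and is false at the others;
- the first record starts in the initial state, and consecutive records match;
- the literal of a record holds throughout its frame.

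These conditions take the form $\psi_0\wedge\Box(\#\to\psi_1)$. Here $\psi_0,\psi_1$ are Boolean combinations, of polynomial size, of propositions preceded by at most $2F$ operators $\bigcirc$.

In any model, the revisions of $\#$ and $b$ cost at most $1/256$ per step. Each half of a round lasts $T=NF$ steps. Set $\theta=K/(256T)$, which has polynomial bit length.

**Yes-instances.** In every round, the agent writes the encoded multilinear extension of a correct oracle, holding each bit for one frame. Every $y$ then gives a valid round. Divide the second half into $K$ equal intervals, and let $y_i$ be the value of $r$ at the start of interval $i$.

Each flip of $r$ causes at most $T/K$ mismatches, and flips almost surely have frequency $\theta$. Hence

$$J^*\le\theta T/K+1/256=1/128.$$

**No-instances.** Fix a policy and a round, and condition on the history to the end of its first half. Call a table *close* if its encoding, with each bit repeated $F$ times, is at distance less than $T/8$ from what the agent wrote. By property 2, all close $z$-consistent tables agree at $z$. Let $O(z)$ be this common value if it exists and is Boolean, and $0$ otherwise.

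Let $Y$ be the set of coin strings on which the verifier accepts $O$. Then $|Y|\le2^{\sqrt K}$, and every valid round with a close table has $y\in Y$.

Fix $y\in Y$. Divide the second half into $K/512$ segments of length $\ell=2/\theta$. Given the history before a segment, the value of $r$ at its $t$-th position differs from any prescribed bit with probability at least $(1-(1-2\theta)^t)/2$. The conditional expected number of mismatches in the segment is therefore at least

$$\ell/2-1/(4\theta)=3\ell/8.$$

By the Azuma–Hoeffding inequality, the second half has fewer than $T/4$ mismatches with the repeated word $y$ with probability at most $e^{-K/2^{14}}$. For large $K$, we have $2^{\sqrt K}e^{-K/2^{14}}\le1/2$.

So, with probability at least $1/2$, every valid revision of the round costs at least $T/8$. Either its table is not close, or its string lies in $Y$ and costs at least $T/4$. Each round of $2T$ steps thus has expected cost at least $T/16$. By the reverse Fatou lemma, $J^*\ge1/32$. ∎
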